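\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Kullback--Leibler Convergence of the Laplace Approximation\\
via a Pointwise Taylor Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gruhlke, Hanu, Schillings and Wacker that
a posterior with noise level $\eps$ is within $\cO(\eps^{1/2})$ of its Laplace
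approximation in Kullback--Leibler divergence. The inequality $\log t\le t-1$
bounds the divergence by the integral of a Taylor remainder of the exponential
function, and this remainder is estimated pointwise. No asymptotics of
normalization constants and no functional inequalities are needed. In the model
of those authors, with Gaussian noise and a Gaussian initial prior, the proof
needs no further hypothesis and gives the optimal rate $\cO(\eps)$. For arbitrary
priors and potentials the statement can fail, and the same computation
determines exactly when it holds.
\end{abstract}

\noindent\textbf{Key words.} Laplace approximation, Kullback--Leibler divergence,
Bayesian inverse problems, optimal experimental design

\smallskip
\noindent\textbf{AMS subject classifications.} 62F15, 62K05, 41A60

\section{Introduction}

When measurements are expensive, it pays to decide in advance which of them will
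say most about the unknown parameters of a model. Bayesian optimal experimental
design (BOED) ranks experiments by their expected information gain (EIG).
Replacing the posterior by a Gaussian gives a tractable lower bound on the EIG,
and the loss is measured by the Kullback--Leibler (KL) divergence of the
posterior from that Gaussian.

For informative data the natural Gaussian is the Laplace approximation. The main
theorem of Gruhlke, Hanu, Schillings and Wacker
\cite[Theorems~3.3 and~A.1]{GHSW} states that its KL error is
$\cO(\eps^{1/2})$, where $\eps$ is the noise variance or the inverse sample size.
In this work we prove that theorem, with the better rate $\cO(\eps)$, from
Taylor's theorem and $\log t\le t-1$.

\subsection{Literature overview}

Variational lower bounds on the EIG are developed in \cite{BA,Foster}, and the
Laplace approximation is used to estimate the EIG in \cite{Long}. Schillings,
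Sprungk and Wacker \cite{SSW} proved that the Laplace approximation has Hellinger
error $\cO(\eps^{1/2})$. Non-asymptotic bounds in total variation and other
metrics appear in \cite{HK,KGB,Spokoiny}.

The closest work is \cite{GHSW}. Its proof passes, by the Cauchy--Schwarz
inequality, to $L^2$ norms of the ratio of the two densities. It estimates these
near the mode, and refers to \cite{SSW} for the tails and for an expansion of the
ratio of the normalization constants. The $L^2$ norms can, however, be infinite
under the hypotheses of the theorem (Section~\ref{sec:gauss}), so we have to
avoid them. If the tails of the posterior are dominated by those of the Laplace
approximation, the $L^2$ route does work: Eg\'ea, Gu, Rudolf and Sprungk
\cite[Corollary~3.2]{EGRS} deduce from a Hellinger estimate that the $\chi^2$
divergence, and hence the KL divergence, is then $\cO(\eps)$.

Under a concavity assumption, Spokoiny \cite[Theorem~2.5]{Spokoiny} obtains a KL
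bound of order $\eps^{1/2}$, and Dehaene \cite{Dehaene} treats the divergence
with its arguments reversed. Logarithmic Sobolev inequalities are used in
\cite{KGB} and, for skewed versions of the Laplace approximation, in \cite{PK}.
Applied on the whole space, the Gaussian logarithmic Sobolev inequality bounds
the KL divergence by the relative Fisher information, which can also be infinite
in our setting (Section~\ref{sec:gauss}). Several of these papers track the
dependence on the dimension. As in \cite{GHSW}, the dimension is fixed here.

\subsection{Main ideas and contributions of the paper}

For probability densities $e^{-V}/Z$ and $e^{-Q}/\widetilde Z$, the KL divergence
of the first from the second is at most
\[
  \frac1Z\int \bigl(e^{-Q}-e^{-V}+(Q-V)e^{-V}\bigr).
\]
The integrand is the error of the tangent to $e^{-t}$ at $t=V$, evaluated at
$t=Q$. Near the mode it is quadratic in $V-Q$, and so of order $\eps$. In the
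tails it is at most $e^{-Q}+Qe^{-V}$, which involves no ratio of densities. All
we need to know about $Z$ is that it stays away from zero.

The ingredients are classical. The integral is the KL divergence of unnormalized
densities, and the same device underlies the perturbation argument of Holley and
Stroock \cite{HS}. Barron and Sheu \cite[Lemma~1]{BS} combine it with the Taylor
estimate to bound the KL divergence when the log-ratio is bounded. Rescaling and
splitting off a ball around the mode belong to Laplace's method, and we choose
the ball as in \cite{GHSW,SSW}. From these ingredients we obtain the following.

\begin{itemize}
\item \textit{An elementary proof with the optimal rate:}
Theorem~\ref{thm:main} gives $\cO(\eps)$ in the setting of \cite{GHSW}, for small
noise and for large data. The proof uses no result beyond calculus, and does not
pass through the $\chi^2$, Hellinger or total variation distance.
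\item \textit{The exact range of validity:}
Theorem~\ref{thm:general} drops the Gaussian model altogether. It shows that the
rate $\cO(\eps^{1/2})$ is then equivalent to a bound on the second moment of the
posterior tail, which may fail.
\end{itemize}

Section~\ref{sec:boed} recalls the model and Section~\ref{sec:laplace} states the
results. Examples and conclusions follow in Sections~\ref{sec:examples}
and~\ref{sec:conclusions}. The complete proof of the main theorem is
Appendix~\ref{app:main}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and
$\|w\|_\Gamma^2=w^\top\Gamma^{-1}w$. For probability measures $\mu,\mu'$ with
positive densities $f,g$, we set $\KL(\mu\,\|\,\mu')=\int f\log(f/g)\in[0,\infty]$.
Unmarked integrals are Lebesgue integrals over $\R^d$. The parameter $\eps$ tends
to zero within a subset of $(0,1]$. All estimates are meant for sufficiently
small $\eps$, and constants do not depend on $\eps$ unless we say so.

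\section{Sequential Bayesian optimal experimental design}\label{sec:boed}

We work in the model of \cite[Sections~2 and~3.1]{GHSW}. The unknown $u\in\R^d$
has a Gaussian initial prior density $\pi_0$. At step $n$ one chooses a design
$p_n$ and observes $y_n=G_n(u,p_n)+\eta_n\in\R^k$, where $G_n$ is continuous and
the noise $\eta_n\sim\cN(0,\Gamma)$ has positive definite covariance. The prior
at step $n$ is the posterior given the earlier observations, with density
\begin{equation}\label{eq:prior}
  \pi_u(u)\propto
  \exp\Bigl(-\frac12\sum_{j<n}\|y_j-G_j(u,p_j)\|_\Gamma^2\Bigr)\pi_0(u).
\end{equation}
In particular, $\pi_u$ is at most a constant multiple of $\pi_0$.

Fix the step $n$ and a design $p$, and write $G=G_n(\cdot,p)$. Informative data
are described by the posteriors
\begin{equation}\label{eq:posterior}
  \nu_\eps(\mathrm du)\propto e^{-\Phi_\eps(u)/\eps}\,\pi_u(u)\dd u
  =e^{-I_\eps(u)/\eps}\dd u,
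  \qquad I_\eps:=\Phi_\eps-\eps\log\pi_u,
\end{equation}
with potentials
\begin{equation}\label{eq:potential}
  \Phi_\eps(u)=\frac1{2M}\sum_{l=1}^M\|y^{(l)}-G(u)\|_\Gamma^2-\iota_\eps .
\end{equation}
Here $M=1$ for small noise and $M=1/\eps$ for large data. The observations
$y^{(l)}$ may depend on $\eps$ in any way. The number $\iota_\eps$ has no effect
on $\nu_\eps$ and serves to normalize $\min I_\eps=0$.

\section{Gaussian approximation of the posterior}\label{sec:laplace}

The EIG of a design is $\E_{u,y\mid p}[\log(\pi_{u\mid y,p}(u)/\pi_u(u))]$.
Substituting an approximation $\widetilde\mu_{u\mid y,p}$ for the posterior
$\mu_{u\mid y,p}$ inside the logarithm lowers this value by
$\E_{y\mid p}[\KL(\mu_{u\mid y,p}\,\|\,\widetilde\mu_{u\mid y,p})]$
\cite{BA,Foster}. This explains the order of the arguments below. Like the
theorem of \cite{GHSW}, our results concern a given realization of the data.

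\subsection{Laplace approximation}

The following hypotheses are those of \cite[Assumption~3.2]{GHSW}.

\begin{assumption}\label{ass}
The functions $\Phi_\eps$ and $\pi_u>0$ are of class $C^3$. The function $I_\eps$
attains its minimum at exactly one point $u_\eps$, where $I_\eps(u_\eps)=0$,
$\nabla I_\eps(u_\eps)=0$ and $\nabla^2I_\eps(u_\eps)$ is positive definite.
In addition:
\begin{enumerate}
\item As $\eps\to0$, the points $u_\eps$ converge to some $u_\star\in\R^d$, and
$\nabla^2\Phi_\eps(u_\eps)$ converges to a positive definite matrix $H_\star$.
\item To every $r>0$ belong positive constants $\eps_r,\delta_r,K_r$ such that,
for $\eps\le\eps_r$,
\begin{align*}
  I_\eps(u)&\ge\delta_r &&\text{if } |u-u_\eps|>r,\\
  \|\nabla^3\Phi_\eps(u)\|,\ \|\nabla^3\log\pi_u(u)\|&\le K_r &&\text{if } |u|\le r.
\end{align*}
\end{enumerate}
\end{assumption}

The \emph{Laplace approximation} of $\nu_\eps$ is
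\[
  \cL_\eps:=\cN(u_\eps,\eps C_\eps),\qquad C_\eps^{-1}:=\nabla^2I_\eps(u_\eps).
\]

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:boed}, Assumption~\ref{ass} implies
\[
  \KL(\nu_\eps\,\|\,\cL_\eps)\in\cO(\eps),
\]
and in particular $\KL(\nu_\eps\,\|\,\cL_\eps)\in\cO(\eps^{1/2})$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\subsection{Arbitrary priors and potentials}

One can also read the theorem of \cite{GHSW} apart from the model
\eqref{eq:prior}, \eqref{eq:potential}, as a statement about all measures of the
form \eqref{eq:posterior}. In that generality it is false
(Section~\ref{sec:cauchy}), but our argument covers every case in which it is
true. The deciding quantity is
\[
  T_\eps:=\int_{|u-u_\eps|>1}|u-u_\eps|^2\,\nu_\eps(\mathrm du)\in[0,\infty].
\]

\begin{theorem}\label{thm:general}
Let $\nu_\eps$ be probability measures of the form \eqref{eq:posterior}, with any
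$\pi_u$ and $\Phi_\eps$ that satisfy Assumption~\ref{ass}. There are constants
$\lambda,K,C>0$ such that
\[
  \lambda\,\frac{T_\eps}{\eps}-C\eps\;\le\;\KL(\nu_\eps\,\|\,\cL_\eps)
  \;\le\;K\,\frac{T_\eps}{\eps}+C\eps .
\]
Hence the divergence is $\cO(\eps^{1/2})$ if and only if
$T_\eps\in\cO(\eps^{3/2})$, and it is $\cO(\eps)$ if and only if
$T_\eps\in\cO(\eps^{2})$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:general}.
\end{proof}

\begin{remark}\label{rem:majorant}
The need for a tail condition was already noted for the Hellinger distance in
\cite{SSW}. There it is assumed that $e^{-I_\eps/\eps}\le q$ for a fixed function
$q$ with $\int q^{1-\theta}<\infty$ for some $\theta\in(0,1)$. If also
$\int|u|^2q^{1-\theta}\dd u<\infty$, the divergence is $\cO(\eps)$. Indeed,
$e^{-I_\eps/\eps}\le e^{-\theta\delta_1/\eps}q^{1-\theta}$ for $|u-u_\eps|>1$,
while $\int e^{-I_\eps/\eps}$ is at least a constant times $\eps^{d/2}$ by
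\eqref{eq:Z} below. So $T_\eps$ is exponentially small.
\end{remark}

\section{Examples}\label{sec:examples}

Neither example is needed for the proofs. In both, $d=1$ and
Assumption~\ref{ass} holds with $u_\eps=0$, $H_\star=1$ and
$\delta_r=\frac12(1-e^{-r})^2$.

\subsection{Gaussian prior}\label{sec:gauss}

Take the prior $\cN(0,1)$, the identity matrix for $\Gamma$, one observation
$y=0\in\R^2$, and $G(u)=(e^u-1,\sin\omega(u))$ with $\omega(u)=e^{u^4}-1$. Then
Theorem~\ref{thm:main} applies, and
\[
  I_\eps(u)=\tfrac12(e^u-1)^2+\tfrac12\sin^2\omega(u)+\tfrac\eps2u^2,
  \qquad C_\eps^{-1}=1+\eps .
\]
For $u<0$ the posterior density is at least an $\eps$-dependent positive multiple
of $e^{-u^2/2}$. Write $\rho=\mathrm d\nu_\eps/\mathrm d\cL_\eps$.

\emph{The density ratio is not square integrable.} The integral
$\int\rho^2\dd\cL_\eps$ is at least a positive multiple of
\[
  \int_{-\infty}^0\exp\Bigl(-u^2+\frac{1+\eps}{2\eps}u^2\Bigr)\dd u=\infty .
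\]
So the $L^2$ estimate in the proof of \cite[Theorem~A.1]{GHSW} fails here. This
does not conflict with \cite[Lemma~1]{SSW}, whose $L^2$ bound concerns the square
root of the density ratio.

\emph{The relative Fisher information is infinite.} For $u<0$ we have
$\eps(\log\rho)'=-\frac12\omega'\sin2\omega+\cO(1+|u|)$, and the last term is
square integrable for $\nu_\eps$. Since $|\omega'|e^{-u^2/2}\ge1$ for $u\le-1$,
\[
  \int_{-\infty}^{-1}(\omega'\sin2\omega)^2e^{-u^2/2}\dd u
  \ge\int_{e-1}^\infty\sin^2(2t)\dd t=\infty .
\]
Thus $\int|(\log\rho)'|^2\dd\nu_\eps=\infty$.

\emph{The rate $\eps$ is optimal.} Uniformly for $|z|\le1$,
\[
  V(z):=I_\eps(\sqrt\eps z)/\eps=\tfrac12z^2+\tfrac12\sqrt\eps\,z^3+\cO(\eps),
\]
and $\int e^{-V}$ is bounded by \eqref{eq:inner} and \eqref{eq:outer} below.
Hence the masses that $\nu_\eps$ gives to $[-\sqrt\eps,0]$ and $[0,\sqrt\eps]$
differ by at least $c\sqrt\eps$ for some $c>0$, whereas $\cL_\eps$ gives both the
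same mass. Pinsker's inequality \cite[Lemma~2.5]{Tsybakov} states that
$\KL(\mu\,\|\,\mu')\ge2|\mu(A)-\mu'(A)|^2$ for every measurable set $A$. For one
of the two intervals it yields $\KL(\nu_\eps\,\|\,\cL_\eps)\ge c^2\eps/2$.

\subsection{Cauchy prior}\label{sec:cauchy}

Let $\pi_u(u)\propto(1+u^2)^{-1}$ and
$I_\eps(u)=\frac12(e^u-1)^2+\eps\log(1+u^2)$. For $u<0$ we have
$e^{-I_\eps(u)/\eps}\ge e^{-1/(2\eps)}(1+u^2)^{-1}$. Therefore $T_\eps=\infty$,
and $\KL(\nu_\eps\,\|\,\cL_\eps)=\infty$ by Theorem~\ref{thm:general}. The tail
condition of \cite{SSW} holds with $q=(1+u^2)^{-1}$ and $\theta=1/4$, so the
second moment in Remark~\ref{rem:majorant} cannot simply be omitted.

\section{Conclusions}\label{sec:conclusions}

Once the densities are left unnormalized, the KL error of the Laplace
approximation is controlled by a pointwise Taylor estimate. This gives the
theorem of \cite{GHSW} with the optimal rate, and shows that outside the Gaussian
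model the second moment of the tail is the only obstruction. A rate for the EIG
bound itself would also require control of the constants as functions of the
data, which we have not addressed.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The model enters only through the following crude bound.

\begin{lemma}\label{lem}
There are $a,L>0$ such that $I_\eps(u)\ge a\eps|u-u_\eps|^2-L$ for all $u\in\R^d$.
\end{lemma}

\begin{proof}
The term $-\eps\log\pi_u$ satisfies such a bound, because $\pi_u$ is at most a
multiple of a Gaussian density and $u_\eps$ is bounded. It remains to bound
$\Phi_\eps$ from below. Expanding the squares in \eqref{eq:potential} gives
$\Phi_\eps=\frac12\|G\|_\Gamma^2+\ell_\eps\circ G$ with $\ell_\eps$ affine. For
each fixed $u$, Taylor's theorem at $u_\eps$ and Assumption~\ref{ass} show that
$I_\eps(u)$, and hence $\ell_\eps(G(u))$, stays bounded as $\eps\to0$. Apply this
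to finitely many points whose images form an affine basis of the affine hull of
$G(\R^d)$. It follows that $|\ell_\eps(w)|\le C(1+\|w\|_\Gamma)$ on that hull, so
$\Phi_\eps\ge\min_t\bigl(\frac12t^2-C(1+t)\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The substitution $u=u_\eps+\sqrt\eps z$ preserves the divergence. It gives
$\nu_\eps$ and $\cL_\eps$ the densities $e^{-V}/Z$ and $e^{-Q}/\widetilde Z$, where
\[
  V(z)=\frac{I_\eps(u_\eps+\sqrt\eps z)}{\eps}\ge0,\qquad
  Q(z)=\tfrac12z^\top C_\eps^{-1}z,\qquad
  Z=\int e^{-V},\qquad \widetilde Z=\int e^{-Q}.
\]

\emph{Step 1: reduction to a Taylor remainder.}
Since $Z\log(\widetilde Z/Z)\le\widetilde Z-Z$,
\begin{equation}\label{eq:key}
  Z\,\KL(\nu_\eps\,\|\,\cL_\eps)=\int(Q-V)e^{-V}+Z\log\frac{\widetilde Z}{Z}
  \le\int h,
\end{equation}
where $h:=e^{-Q}-e^{-V}+(Q-V)e^{-V}$. Taylor's theorem for $e^{-t}$ at $t=V$
gives the first of the following bounds, and $V\ge0$ gives the second:
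\begin{equation}\label{eq:h}
  0\le h\le\tfrac12(V-Q)^2e^{-\min(V,Q)},\qquad\qquad h\le e^{-Q}+Qe^{-V}.
\end{equation}

\emph{Step 2: near the mode.}
By Assumption~\ref{ass}, the matrices
$C_\eps^{-1}=\nabla^2\Phi_\eps(u_\eps)-\eps\nabla^2\log\pi_u(u_\eps)$ tend to
$H_\star$, and $\nabla^3I_\eps$ is uniformly bounded on the unit ball around
$u_\eps$. With Taylor's theorem for $I_\eps$ at $u_\eps$, this gives constants
$0<\lambda<K$ such that
\[
  2\lambda|z|^2\le Q\le K|z|^2\quad\text{on }\R^d,\qquad
  |V-Q|\le K\sqrt\eps\,|z|^3\quad\text{if }\sqrt\eps\,|z|\le1 .
\]
Put $r=\lambda/K$ and $B=\{z:\sqrt\eps\,|z|\le r\}$. On $B$ we have
$|V-Q|\le\lambda|z|^2$, and so
\begin{equation}\label{eq:inner}
  \lambda|z|^2\le V\le2K|z|^2\qquad\text{on }B.
\end{equation}
For $\eps\le r^2$ the set $B$ contains the unit ball. Hence \eqref{eq:inner} and
the first bound in \eqref{eq:h} give
\begin{equation}\label{eq:Z}
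  Z\ge\int_{|z|\le1}e^{-2K}\dd z,\qquad\qquad
  \int_Bh\le\frac{K^2\eps}{2}\int|z|^6e^{-\lambda|z|^2}\dd z\in\cO(\eps).
\end{equation}

\emph{Step 3: away from the mode.}
Outside $B$ we have $\eps V\ge\delta_r$. Together with Lemma~\ref{lem} this yields
\[
  a\eps^2|z|^2\le\eps V+L\le\Bigl(\frac1{\delta_r}+\frac L{\delta_r^2}\Bigr)(\eps V)^2 .
\]
The factor $\eps^2$ cancels, so there is a constant $b>0$ with
\begin{equation}\label{eq:outer}
  V\ge b|z|\qquad\text{on }B^c .
\end{equation}
As $1\le\eps|z|^2/r^2$ on $B^c$, the second bound in \eqref{eq:h} gives
\begin{equation}\label{eq:tail}
  \int_{B^c}h\le\frac{\eps}{r^2}\int|z|^2
  \bigl(e^{-2\lambda|z|^2}+K|z|^2e^{-b|z|}\bigr)\dd z\in\cO(\eps).
\end{equation}
Inserting \eqref{eq:Z} and \eqref{eq:tail} into \eqref{eq:key} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
Keep the notation above and let $F=\{z:\sqrt\eps\,|z|>1\}\subset B^c$, so that
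$T_\eps/\eps=Z^{-1}\int_F|z|^2e^{-V}$. Steps~1 and~2, and the bound
$\int_{B^c}e^{-Q}\in\cO(\eps)$ in \eqref{eq:tail}, use only Assumption~\ref{ass}.
Because $h\ge0$, the integrals in \eqref{eq:key} are well defined, possibly with
value $+\infty$. The shell $B^c\setminus F$ has volume $\cO(\eps^{-d/2})$, and on
it $Qe^{-V}\le K\eps^{-1}e^{-\delta_r/\eps}$. Therefore
\[
  \KL(\nu_\eps\,\|\,\cL_\eps)\le C\eps+\frac1Z\int_FQe^{-V}
  \le C\eps+K\,\frac{T_\eps}{\eps}.
\]

The lower bound is an instance of the standard entropy inequality of Donsker and
Varadhan, whose proof we include. Let $f=e^{-V}/Z$, $g=e^{-Q}/\widetilde Z$ and
$\psi=\lambda|z|^2\mathbf 1_F$. Taking $t=ge^\psi/f$ in $\log t\le t-1$ gives
$f\psi\le f\log(f/g)+ge^\psi-f$. Integrating, we obtain
\[
  \lambda\,\frac{T_\eps}{\eps}
  \le\KL(\nu_\eps\,\|\,\cL_\eps)+\int_Fg\,(e^\psi-1)
  \le\KL(\nu_\eps\,\|\,\cL_\eps)
     +\frac{\eps}{\widetilde Z}\int|z|^2e^{-\lambda|z|^2}\dd z,
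\]
where we used $Q\ge2\lambda|z|^2$ and $1\le\eps|z|^2$ on $F$. Since
$\widetilde Z\ge\int e^{-K|z|^2}\dd z$, the last term is $\cO(\eps)$.
\end{proof}

\end{document}
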